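\documentclass{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Uniform Error Estimates for the Lanczos Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{symmetric eigenvalue problem, Lanczos method, random initial vector, discrete Fourier transform}
\subjclass{15A18, 65F15, 65F50}

\begin{document}

\begin{abstract}
Consider $m$ steps of the Lanczos method, in exact arithmetic and with a uniformly random initial vector, for the largest eigenvalue of an $n\times n$ real symmetric matrix. Urschel proved an upper bound on the $p$-norms of the worst-case relative error, and three asymptotic lower bounds for three ranges of $m$. We give a short, self-contained proof of all four estimates. The three lower bounds follow from one application of discrete Fourier inversion, and the upper bound follows by summing a geometric series, as in the argument of Kuczy\'nski and Wo\'zniakowski. The proof also gives more: if $p\ge1$ is fixed and $m=n^{o(1)}$, then the worst-case $p$-norm of the error, relative to the width of the spectrum, is asymptotic to $\tanh^2(\ln n/(4m-2))$ as $n\to\infty$.
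\end{abstract}

\maketitle

\section{Introduction}

Many computations call for the largest eigenvalue of a symmetric matrix that is too large to diagonalize, and the Lanczos method is the standard way to estimate it. Let $A\in\mathbb{R}^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $b\in\mathbb{R}^n$ be nonzero. In exact arithmetic, $m$ steps of the method return the Ritz value
$$
\lambda_1^{(m)}=\max_{\substack{v\in\mathcal{K}_m(A,b)\\ v\ne0}}\frac{v^TAv}{v^Tv},
\qquad \mathcal{K}_m(A,b)=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}.
$$
We measure its accuracy by the relative error
$$
\err_m(A,b)=\frac{\lambda_1-\lambda_1^{(m)}}{\lambda_1-\lambda_n}\in[0,1].
$$
Throughout, $\mathcal{S}^n$ denotes the set of real symmetric $n\times n$ matrices with $\lambda_1>\lambda_n$. All probabilities and expectations refer to a vector $b$ that is uniformly distributed on the unit sphere.

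The classical estimates for $\err_m$ involve the gap $\lambda_1-\lambda_2$, and say little when this gap is small. A \emph{uniform} estimate depends on $n$ and $m$ alone. The main theorem of Urschel \cite[Theorem 3.1]{U}, restated below as Theorem \ref{thm:main}, bounds every $p$-norm of $\err_m$ from above. It also gives high-probability lower bounds for the worst matrix when $m=o(\ln n)$, when $m=\Theta(\ln n)$, and when $m\to\infty$ with $m=o(n^{1/2}\ln^{-1/2}n)$. The purpose of this note is to prove that theorem by elementary means.

\subsection{Related Work}

Uniform upper bounds go back to Kuczy\'nski and Wo\'zniakowski \cite{KW}. They bounded the mean error by a multiple of $\ln^2 n/m^2$, and obtained the tail estimate
\begin{equation}\label{eqn:kw}
\bP\big[\err_m(A,b)>\epsilon\big]\le1.648\sqrt{n}\,e^{-\sqrt{\epsilon}(2m-1)}
\end{equation}
by testing the Rayleigh quotient with a Chebyshev polynomial of the second kind. Tropp \cite[Theorem 1.6]{T} streamlined their argument with Gaussian initial vectors and extended it to block methods. The upper bound in \cite{U} is proved differently, by repeated use of the Cauchy--Schwarz inequality, although it is remarked there that \eqref{eqn:kw} also yields $p$-norm estimates.

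The three lower bounds in \cite{U} have three separate proofs. The first is deduced from a theorem of Simchowitz, El Alaoui, and Recht \cite[Theorem A.1]{SER} on general query algorithms. The second uses bounds for Jacobi polynomials and their zeros, together with an error analysis for quadrature of functions with a singular derivative. The third uses asymptotics for the nodes and weights of Gauss--Legendre quadrature.

The closest work to ours is that of Bakshi and Narayanan \cite[Section 2.1]{BN} on low-rank approximation. They place one eigenvalue at $1+2\epsilon$ and the others, with high multiplicity, at the extrema of a Chebyshev polynomial. For $n\ge\epsilon^{-2}$ and a sufficiently small constant $c$, they show that with probability at least $1-1/n$ every unit vector in a Krylov subspace of depth $c\ln n/\sqrt{\epsilon}$ is nearly orthogonal to the top eigenvector. Their proof combines the extremal property of Chebyshev polynomials, an estimate of their growth, and Gaussian concentration. Thus the order $\ln^2n/m^2$ is already known to be attained in a range of parameters, by \cite{BN} and also by \cite{SER}, with unspecified constants. Repeated eigenvalues are also used in the lower bounds of Chen and Urschel \cite{CU} for the numerical range, where they lie at scaled roots of unity, and in Shamir's short lower bound for linear systems \cite{S}.

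\subsection{Contributions and Remainder of Paper}

Our contribution is a simpler proof of the lower bounds. The matrix is essentially that of \cite{BN}, and the device of repeating eigenvalues already appears in \cite{U}. The saving is in the analysis. We work directly with the polynomial $(1-x)P^2(x)$, which decides whether the Ritz value exceeds $1$. Fourier inversion and the triangle inequality bound its value at the top eigenvalue by its values at the other eigenvalues, and one Gaussian integral gives the failure probability. The argument needs no quadrature estimates, no extremal theorem for polynomials, and no passage through eigenvectors.

The result is one explicit inequality, Lemma \ref{lm:lower}, valid for all $n\ge2$ and $m<n/(70\ln n)$. It implies all three lower bounds of \cite{U}. For the upper bound we follow \cite{KW,T}, and claim nothing new beyond a short presentation in the same notation. The two bounds are asymptotically equal when $p$ is fixed and $m=n^{o(1)}$. We have not found this sharp form in the literature.

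Section 2 contains two elementary propositions that serve both directions. Section 3 states and proves the main theorem. Section 4, which is not needed for that proof, identifies the asymptotic constant.

\section{Preliminary Results}

Let $\mathcal{P}_d$ be the space of real polynomials of degree at most $d$, so that $\mathcal{K}_m(A,b)=\{P(A)b \mid P\in\mathcal{P}_{m-1}\}$. The error $\err_m(A,b)$ does not change if we rescale $b$, or if we replace $A$ by $\alpha A+\beta I$ with $\alpha>0$. We may therefore take $b$ to be a standard Gaussian vector. Its squared coordinates $Y_1,\dots,Y_n$ in an orthonormal eigenbasis of $A$ are then independent $\chi^2_1$ random variables. We may also move $\lambda_n$ and $\lambda_1$ to any two prescribed positions, and the following choice is convenient.

\begin{proposition}\label{prop:criterion}
Let $t>0$, and suppose that $\lambda_n=-1$ and $\lambda_1=\cosh2t$. Then $\err_m(A,b)\ge\tanh^2t$ if and only if
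\begin{equation}\label{eqn:criterion}
\sum_{i=1}^nY_i\,(1-\lambda_i)P^2(\lambda_i)\ge0\qquad\text{for all }P\in\mathcal{P}_{m-1}.
\end{equation}
\end{proposition}

\begin{proof}
The sum equals $v^Tv-v^TAv$ for $v=P(A)b$, so \eqref{eqn:criterion} says that $\lambda_1^{(m)}\le1$. This is equivalent to $\err_m(A,b)\ge(\cosh2t-1)/(\cosh2t+1)=\tanh^2t$.
\end{proof}

We study \eqref{eqn:criterion} through the substitution $x=(z+z^{-1})/2$. It sends $z=e^{\mathrm{i}\theta}$ to $\cos\theta$ and $z=e^{2t}$ to $\cosh2t$. It also identifies $\mathcal{P}_d$ with the real Laurent polynomials $\sum_{|k|\le d}c_kz^k$ that satisfy $c_k=c_{-k}$.

The only probabilistic estimates we need are the two tails of a ratio of chi-square variables.

\begin{proposition}\label{prop:ratio}
Let $Y\sim\chi^2_1$ and $W\sim\chi^2_r$ be independent, and let $s\ge1$. Then
$$
\bP[W\ge sY]\le\sqrt{r/s}\qquad\text{and}\qquad\bP[W\le sY]\le2^{-r/(2s)}.
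$$
\end{proposition}

\begin{proof}
The standard normal density $\phi$ satisfies $\phi\le1/2$ and $\phi(u+v)\le e^{-u^2/2}\phi(v)$ for $u,v\ge0$. Hence $\bP[Y\le u^2]\le u$ and $\bP[Y\ge u^2]\le e^{-u^2/2}$. Conditioning on $W$ and taking $u^2=W/s$ gives
$$
\bP[W\ge sY]\le\E\sqrt{W/s}\le\sqrt{r/s},\qquad
\bP[W\le sY]\le\E\,e^{-W/(2s)}=(1+1/s)^{-r/2}.
$$
Finally, $(1+1/s)^s\ge2$ by Bernoulli's inequality.
\end{proof}

\section{Asymptotic Lower Bounds and Upper Bounds}

We now prove the main theorem of \cite{U}. In its first three parts, $m=m(n)$ is a positive integer and $n\to\infty$.

\begin{theorem}\label{thm:main}
In each of the following three cases there are matrices $A\in\mathcal{S}^n$ for which the stated inequality holds with probability at least $1-o(1/n)$.
\begin{enumerate}
\item[(i)] If $m=o(\ln n)$, then $\err_m(A,b)\ge1-o(1)$. \smallskip
\item[(ii)] If $m=\Theta(\ln n)$, then $\err_m(A,b)\ge\dfrac{.015\ln^2n}{m^2\ln^2\ln n}$. \smallskip
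\item[(iii)] If $m=\omega(1)$ and $m=o(n^{1/2}\ln^{-1/2}n)$, then $\err_m(A,b)\ge\dfrac{1.08}{m^2}$.
\end{enumerate}
In the other direction:
\begin{enumerate}
\item[(iv)] If $n\ge100$, $m\ge10$, and $p\ge1$, then every $A\in\mathcal{S}^n$ satisfies
$$
\E\big[\err_m(A,b)^p\big]^{1/p}\le.068\,\frac{\ln^2\big(n(m-1)^{8p}\big)}{(m-1)^2}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemmas \ref{lm:lower} and \ref{lm:upper} below. In cases (i)--(iii), for large $n$ we have $m\le\sqrt n$, and so $n/(70m\ln n)\ge n^{1/3}$. Lemma \ref{lm:lower} then gives a matrix for which
$$
\err_m(A,b)\ge\tanh^2\left(\frac{\ln n}{12m}\right)
$$
with probability at least $1-n^{-2}$. In case (i), the right-hand side tends to $1$. In case (ii), it stays above a positive constant, while the required bound tends to $0$. In case (iii), it is eventually at least $\tanh^2(2/m)=(4-o(1))/m^2$.

For (iv), insert $4m-2\ge4(m-1)$ and $\ln9+4p\le8p\ln(m-1)$ into \eqref{eqn:moment}. This proves the claim with $1/16=.0625$ in place of $.068$.
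\end{proof}

We begin with the lower bound.

\begin{lemma}\label{lm:lower}
Let $n\ge2$ and $m\ge1$, and suppose that $s=n/(70m\ln n)>1$. Then there is a matrix $A\in\mathcal{S}^n$ such that
$$
\bP\left[\err_m(A,b)\ge\tanh^2\left(\frac{\ln s}{4m-2}\right)\right]\ge1-\frac1{n^2}.
$$
\end{lemma}

\begin{proof}
Put $t=\ln s/(4m-2)$, $N=4m$, and $x_j=\cos(2\pi j/N)$ for $j=1,\dots,N$. Let $A$ be diagonal, with one entry equal to $\lambda_1=\cosh2t$. Split the other $n-1$ entries into $N$ blocks, each of size at least $r=\lfloor(n-1)/N\rfloor$, and fill the $j$th block with $x_j$. The hypothesis gives $n>N$, so $r\ge1$ and $n\le N(r+1)\le8mr$. Also $\lambda_n=x_{2m}=-1$.

Take any $P\in\mathcal{P}_{m-1}$, let $q(x)=(1-x)P^2(x)$, and write
$$
q\left(\frac{z+z^{-1}}2\right)=\sum_{|k|\le2m-1}c_kz^k .
$$
The exponents are distinct modulo $N$, and $q(x_j)\ge0$ for every $j$. By discrete Fourier inversion,
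$$
|c_k|=\bigg|\frac1N\sum_{j=1}^Nq(x_j)\,e^{-2\pi\mathrm{i}jk/N}\bigg|\le\frac1N\sum_{j=1}^Nq(x_j).
$$
Now set $z=e^{2t}$. The expansion has fewer than $N$ terms, and each power $z^k$ is at most $e^{(4m-2)t}=s$. Therefore
\begin{equation}\label{eqn:growth}
|q(\lambda_1)|\le s\sum_{j=1}^Nq(x_j).
\end{equation}

Let $W_j$ be the sum of the $Y_i$ over the $j$th block. By \eqref{eqn:growth},
$$
\sum_{i=1}^nY_i\,q(\lambda_i)=Y_1q(\lambda_1)+\sum_{j=1}^NW_j\,q(x_j)\ge\sum_{j=1}^N(W_j-sY_1)\,q(x_j).
$$
If $W_j\ge sY_1$ for every $j$, then this is nonnegative for all $P$ at once, and Proposition \ref{prop:criterion} gives $\err_m(A,b)\ge\tanh^2t$. Each $W_j$ is independent of $Y_1$ and is chi-square with at least $r\ge n/(8m)$ degrees of freedom. By Proposition \ref{prop:ratio}, the probability that $W_j<sY_1$ for some $j$ is at most
$$
N\,2^{-r/(2s)}\le n\,2^{-(70/16)\ln n}\le n^{-2},
$$
because $70\ln2>48$.
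\end{proof}

Inequality \eqref{eqn:growth} is a crude discrete form of Bernstein's classical bound on the growth of a polynomial outside an interval. Its crudeness costs little, since $s$ enters the result only through its logarithm.

For the upper bound it suffices to test \eqref{eqn:criterion} with a single polynomial. We use the one from \cite{KW,T}, which in the variable $z$ is a geometric series.

\begin{lemma}\label{lm:upper}
Let $n\ge2$, $m\ge1$, and $A\in\mathcal{S}^n$. For all $y\ge0$,
\begin{equation}\label{eqn:tail}
\bP\left[\err_m(A,b)\ge\tanh^2\left(\frac{\ln(9n)+2y}{4m-2}\right)\right]\le e^{-y},
\end{equation}
and for all $p\ge1$,
\begin{equation}\label{eqn:moment}
\E\big[\err_m(A,b)^p\big]^{1/p}\le\left(\frac{\ln(9n)+4p}{4m-2}\right)^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $t=(\ln(9n)+2y)/(4m-2)$, and normalize $A$ so that $\lambda_n=-1$ and $\lambda_1=\cosh2t$. With $x=(z+z^{-1})/2$, define $P\in\mathcal{P}_{m-1}$ by $P(x)=\sum_{|k|\le m-1}z^k$. Since $1-x=-(z-1)^2/(2z)$, summing the series gives
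$$
q(x):=(1-x)P^2(x)=1-\frac{z^{2m-1}+z^{-(2m-1)}}2 .
$$
Thus $q\le2$ on $[-1,1]$ and $q\le0$ on $[1,\infty)$. Moreover $q(\lambda_1)=-2\sigma^2$, where
$$
\sigma=\sinh\big((2m-1)t\big)\ge\frac{3\sqrt n\,e^y-1}2\ge\sqrt n\,e^y .
$$
If $\err_m(A,b)\ge\tanh^2t$, then \eqref{eqn:criterion} forces $Y_2+\dots+Y_n\ge\sigma^2Y_1$. By Proposition \ref{prop:ratio}, this has probability at most $\sqrt n/\sigma\le e^{-y}$, which proves \eqref{eqn:tail}.

Let $X$ be an exponential random variable with mean one. Since $\tanh t\le t$, inequality \eqref{eqn:tail} shows that $(4m-2)\sqrt{\err_m(A,b)}$ is stochastically dominated by $\ln(9n)+2X$. For $a\ge1$ we have $\E[X^a]=\Gamma(a+1)\le a^a$: apply $\Gamma(u+1)=u\Gamma(u)$ a total of $\lfloor a\rfloor$ times, and use $\Gamma\le1$ on $[1,2]$. By Minkowski's inequality,
\begin{equation}\label{eqn:mink}
\E\big[(\ln(9n)+2X)^{2p}\big]^{1/(2p)}\le\ln(9n)+4p,
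\end{equation}
and \eqref{eqn:moment} follows.
\end{proof}

The proof of Theorem \ref{thm:main} is now complete.

\section{The Asymptotic Constant}

Lemmas \ref{lm:lower} and \ref{lm:upper} differ only in the numerator inside the hyperbolic tangent. When $m$ grows more slowly than every power of $n$, this difference is negligible.

\begin{corollary}\label{cor:sharp}
Fix $p\ge1$, and let $n\to\infty$ with $\ln m=o(\ln n)$. Then
$$
\sup_{A\in\mathcal{S}^n}\E\big[\err_m(A,b)^p\big]^{1/p}=(1+o(1))\tanh^2\left(\frac{\ln n}{4m-2}\right).
$$
If also $m=\omega(\ln n)$, then the right-hand side equals $(1+o(1))\ln^2n/(16m^2)$.
\end{corollary}

\begin{proof}
Let $\tau=\ln n/(4m-2)$. By concavity, $\tanh(c\tau)\ge c\tanh\tau$ for $0\le c\le1$, and $\tanh(c\tau)\le c\tanh\tau$ for $c\ge1$. In Lemma \ref{lm:lower} we have $\ln s=(1-o(1))\ln n$, so the first inequality gives the lower bound. By the second inequality and \eqref{eqn:tail}, $\sqrt{\err_m(A,b)}$ is stochastically dominated by $(\ln(9n)+2X)\tanh(\tau)/\ln n$, and \eqref{eqn:mink} gives the upper bound. If $m=\omega(\ln n)$, then $\tau\to0$ and $\tanh\tau=(1+o(1))\ln n/(4m)$.
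\end{proof}

We saw that Theorem \ref{thm:main}(iv) holds with $1/16$ in place of $.068$. Taking $m=\lfloor\ln^2n\rfloor$ in Corollary \ref{cor:sharp} shows that it holds with no smaller constant.

\end{document}
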